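# A SHORT PROOF OF FINITENESS FOR THE SIMPLIFIED PRIMAL INTEGER PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

The simplified primal algorithm, started from a primal feasible all-integer matrix whose reference row satisfies Glover's conditions, is shown by one lemma and a short counting argument to stop at an optimum under Young's rule and under Glover's Rules 1 and 3. Glover's Rule 2 is shown by an example not to be finite as stated, and an amended version is proved finite.

THE FIRST finite primal algorithm for integer programming was given by Young (reference 9). Its simplified form appeared in companion papers by Glover and Young (references 2 and 10), whose main result is that a lexicographic choice of the pivot column, together with a mild restriction on the source row, forces termination at an optimum. Some control is needed, since the rudimentary algorithm can cycle (reference 8). For later work on primal methods see reference 7. Recent finiteness proofs for Gomory's fractional method, which is a different algorithm, are in references 5 and 6.

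The simplest earlier proof known to me is Glover's. It uses a lemma and two theorems to carry a pair of sign conditions from one matrix to the next. It then justifies each choice rule, and for the most general one, Rule 3, it constructs an auxiliary integer program and applies two further theorems to it.

We work instead with a single system of linear inequalities. *The normalized pivot column is the greatest solution of this system, and it is still a solution after the pivot.* Hence the system stays solvable and its greatest solution rises. The sign conditions need not be propagated, and the auxiliary program is not needed. We also make no use of progress in the objective or of a separate boundedness assumption. We retain from the earlier proofs the device of examining the first component that does not settle down, which goes back to Gomory (reference 4), but we count values for that one component only. Other debts are noted where they arise.

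One assertion of reference 2, the finiteness of Rule 2, cannot be proved because it is false. We amend the rule after the main proof and give the counterexample at the end.

## DESCRIPTION OF THE PROBLEM

Let $A=(A_0,A_1,\dots,A_n)=(a_{ij})$ be an integer matrix with rows $0,1,\dots,N$. The problem is to maximize $x_0$ subject to

$$X=(x_0,\dots,x_N)^T=A_0-\sum_{j=1}^n t_jA_j,\qquad x_i\ge 0\quad(i\ge1),\tag{1}$$

in nonnegative integers $t_j$. The original $t_j$ are listed among the $x_i$, so $A_1,\dots,A_n$ are linearly independent. We assume that $A$ is *primal feasible*: $a_{i0}\ge0$ for $i\ge1$. If it is also *dual feasible*, meaning $a_{0j}\ge0$ for $j\ge1$, then (1) shows that $X=A_0$ is optimal.

We write $Y\prec Z$ when the first nonzero component of $Z-Y$ is positive. "Least" and "greatest" for vectors refer to this order. The greatest integer not exceeding $z$ is $[z]$, and a bar marks a quantity after the next pivot.

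## THE RUDIMENTARY PRIMAL ALGORITHM

We recall the pivot step (see references 1 and 3). Suppose a column $s\ge1$ has been chosen, and let $\theta$ be the least ratio $a_{i0}/a_{is}$ over the rows $i\ge1$ with $a_{is}>0$. Such a row is *eligible* if $[a_{i0}/a_{is}]\le\theta$. In particular, a row attaining $\theta$ is eligible. Select an eligible *source* row $p$, put $k_j=[a_{pj}/a_{ps}]$ for $j=0,\dots,n$, and set

$$\bar A_s=-A_s,\qquad \bar A_j=A_j-k_jA_s\quad(j\ne s).\tag{2}$$

This is the unimodular change of variables that replaces $t_s$ by $\bar t_s=k_0-\sum_{j\ge1}k_jt_j$. At a feasible solution the integer $\sum k_jt_j$ is at most $\sum a_{pj}t_j/a_{ps}\le a_{p0}/a_{ps}$, so $\bar t_s\ge0$. Thus $\bar A$ represents the same problem. It is integer, its columns $1,\dots,n$ are independent, and it is primal feasible because $0\le k_0\le\theta$.

## THE SIMPLIFIED PRIMAL ALGORITHM

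One row $r\ge1$, possibly adjoined for the purpose, is the *reference row*. The algorithm stops if $A$ is dual feasible. Otherwise it chooses $s$ so that

$$W=(w_0,\dots,w_N)^T=A_s/a_{rs}$$

is the least of the vectors $A_j/a_{rj}$ with $j\ge1$ and $a_{rj}>0$, and it performs (2). We may suppose that the initial matrix is dual infeasible. It is assumed to satisfy Glover's conditions,† for $j\ge1$:

$$(J1)\quad A_j\prec0\ \Rightarrow\ a_{rj}>0,\qquad\qquad (J2)\quad a_{rj}<0\ \Rightarrow\ A_j/a_{rj}\prec W.$$

Call a vector $Y$ a *support* of $A$ if

$$y_0<0\qquad\text{and}\qquad A_j\succeq a_{rj}Y\quad(j=1,\dots,n).\tag{3}$$

The initial $W$ is a support. Indeed, $(J1)$ shows that $s$ exists and $w_0<0$, and the inequalities with $a_{rj}$ positive, zero and negative follow respectively from the choice of $s$, from $(J1)$ and from $(J2)$. This is our only use of those conditions.

† The display of $(J2)$ in my copy of reference 2 has the opposite inequality. The direction given here is the one used in the proofs of its Theorems 2 and 6.

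**LEMMA.** *Let $A$ be dual infeasible and have a support. Then $s$ exists and $W$ is the greatest support of $A$. For every choice of source, $W$ is also a support of $\bar A$, and $\bar W\succ W$ unless $\bar A$ is dual feasible.*

*Proof.* Let $Y$ be any support. A column with $a_{0j}<0$ has $a_{rj}y_0\le a_{0j}<0$, hence $a_{rj}>0$. So $s$ exists and $w_0<0$. Taking $j=s$ in (3) gives $W\succeq Y$. If $a_{rj}>0$, then $A_j\succeq a_{rj}W$ by the choice of $s$. Otherwise $A_j\succeq a_{rj}Y\succeq a_{rj}W$. Thus $W$ is the greatest support.

The linear map $Z\mapsto Z-z_rW$ sends $A_s$ to zero, and (2) changes each column by a multiple of $A_s$. Therefore‡

$$\bar A_j-\bar a_{rj}W=A_j-a_{rj}W\succeq0\qquad(j=1,\dots,n),$$

and $W$ supports $\bar A$. If $\bar A$ is dual infeasible, its greatest support is $\bar W$, so $\bar W\succeq W$. Since $\bar a_{rs}<0$, we have $\bar s\ne s$. So $W$ and $\bar W$ are nonzero multiples of two independent columns of $\bar A$, and they differ. ∎

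‡ This identity is a vector form of the one behind Glover's lemma. The preceding paragraph is in essence the ratio test of the lexicographic dual simplex method.

By induction, the lemma applies at every step. It gives Glover's criterion of optimality at once.

**THEOREM 1.**§ *At every step at which $A$ is dual infeasible, all feasible solutions satisfy $x_0\le a_{00}+[-w_0a_{r0}]$. In particular, $A_0$ is optimal if*

$$-w_0a_{r0}<1.\tag{4}$$

*Proof.* Since $W$ is a support and $x_r\ge0$, the integer $x_0-a_{00}=-\sum a_{0j}t_j$ is at most $-w_0\sum a_{rj}t_j\le-w_0a_{r0}$. ∎

§ This is Theorem 5 of reference 2, where Young is credited with observing that it also follows from duality. Our proof follows that observation.

We now state the choice rules, with Glover's numbering. An event occurs *periodically* if it occurs infinitely often in any run that does not stop. No bound on the intervals is required.

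*Young's rule:* For each $i\ge1$, arrange that $a_{is}\le a_{i0}$ periodically.

*Rule 1:* (a) Arrange that $a_{rs}\le a_{r0}$ periodically. (b) Periodically, look for the least $i\ge1$ with $w_i>a_{i0}$ and, if there is one, make $w_i$ smaller at some later step.

*Rule 3:* Include in (1) a row $u$ expressing an upper bound on $x_0$, so that $a_{uj}=-a_{0j}$ for $j\ge1$. Arrange that $a_{us}\le a_{u0}$ periodically, obey (b), and stop also when (4) holds.

All three rules can be carried out, by the remainder argument of Glover and Young. A row $i\ge1$ with $a_{is}>a_{i0}$ is eligible, and using it leaves $A_0$ unchanged. For any source $p$, the entry $\bar a_{p\bar s}$ is a remainder on division by $a_{ps}$, so

$$\bar a_{p\bar s}<a_{ps}.\tag{5}$$

Repeated use of row $i$ therefore stops the algorithm or achieves $a_{is}\le a_{i0}$. The latter implies $w_i\le a_{i0}$, because $a_{rs}\ge1$ and $a_{i0}\ge0$.

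**THEOREM 2.** *Let the initial matrix be integer and primal feasible and satisfy $(J1)$ and $(J2)$. Under Young's rule, Rule 1 or Rule 3, the algorithm stops after finitely many pivots, and the final $A_0$ is optimal.*

*Proof.* Both stopping tests certify optimality, so suppose that the run is infinite. Each change in $A_0$ lowers the nonnegative integer $a_{r0}$ by $k_0a_{rs}\ge1$. After discarding finitely many steps, we may therefore take $A_0$ to be fixed.

Young's rule is now a case of Rule 1, since $a_{is}\le a_{i0}$ implies $w_i\le a_{i0}$. Under Rule 3, the failure of (4) says that $a_{rs}\le a_{r0}a_{us}$. So in every case, with $C=a_{r0}$ or $C=a_{r0}a_{u0}$,

$$a_{rs}\le C\quad\text{at infinitely many steps.}\tag{6}$$

By the lemma, $W$ increases at every step. Let $w_q$ be its first component that changes infinitely often, and discard finitely many more steps so that the earlier components are fixed. Then $w_q$ never decreases, and it takes each of its values at only finitely many steps.

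Moreover, $w_q$ is bounded above. If $q=0$, it is negative. If $q\ge1$, it never exceeds $a_{q0}$. For otherwise it would do so from then on, and the index $i$ in (b) would always be at most $q$, whereas none of $w_1,\dots,w_q$ ever decreases.

Thus $w_q=a_{qs}/a_{rs}$ stays in a bounded interval. That interval contains only finitely many fractions with denominator at most $C$, and each is taken only finitely often. This contradicts (6). ∎

The main proof is now complete. It does not depend on the remaining sections.

## AMENDING RULE 2

Call an eligible source *improving* if it would give $\bar a_{0\bar s}>a_{0s}$ or make $\bar A$ dual feasible. Glover's remaining rule is the following.

*Rule 2:* Periodically begin a *phase*, in which improving sources are used until none exists.

Its justification in reference 2 applies the inequality $\bar w_q\ge w_q$ to a trial pivot on row $q$. That inequality is known only for the pivots actually performed. A trial pivot may raise an earlier component of $W$ and lower $w_q$, as happens in the example below. Glover's reasoning becomes valid if a suitable pivot is actually made.

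*Rule 2′:* Follow Rule 2, and immediately after each phase use the eligible source of least index.

*Justification of Rule 2′:* Under the hypotheses of Theorem 2, suppose that the run is infinite. As in that proof, define $q$ and discard steps so that $A_0$ and the components before $w_q$ are fixed. Any pivot, performed or not, that lowers $a_{rs}$ is improving, since the lemma gives

$$\bar a_{0\bar s}=\bar a_{r\bar s}\bar w_0\ge\bar a_{r\bar s}w_0>a_{rs}w_0=a_{0s}.$$

Each phase ends, because $a_{0s}$ is a negative integer. At its end $a_{rs}\le a_{r0}$, for otherwise row $r$ would be improving by (5). So (6) holds, and the count of fractions shows that $w_q$ is unbounded. Hence $q\ge1$, and from some step on $a_{qs}\ge w_q>a_{q0}$, so that row $q$ is eligible.

The source $p$ used just after a later phase thus has $p\le q$. This pivot lowers $a_{ps}=w_pa_{rs}$ by (5), without lowering the positive number $w_p$. It therefore lowers $a_{rs}$ and is improving, although the phase had ended. This is a contradiction. ∎

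## OBTAINING A REFERENCE ROW

Any valid integer inequality $\sum a_{rj}t_j\le a_{r0}$ with all $a_{rj}>0$ satisfies $(J1)$ and $(J2)$. If the feasible set is bounded, an upper bound on $\sum t_j$ will serve.

Our proofs require only that the initial matrix have some support, and this is also easy to check for the rows that Glover derives from dual solutions (Theorem 6 of reference 2). After multiplication by a common denominator $M$, such a row satisfies $a_{rj}\ge-Ma_{0j}$ for $j\ge1$. If all $a_{0j}$ are negative, we are in the case above. Otherwise Glover assumes that $a_{1j}$ is $1$ when $a_{0j}\ge0$ and $0$ when $a_{0j}<0$. Then $Y=(-1/M,-\varepsilon,0,\dots,0)^T$ is a support for small $\varepsilon>0$, because $a_{0j}+a_{rj}/M\ge0$ and $a_{1j}+\varepsilon a_{rj}>0$.

## A NUMERICAL COUNTEREXAMPLE

We show that Rule 2 permits an infinite run on a bounded problem. Rows $0$ to $4$ of the initial matrix are

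$$
\begin{array}{r|r|rrrr}
 & A_0&A_1&A_2&A_3&A_4\\ \hline
0&0&-1&-1&-1&-2\\ \hline
1&1&0&1&1&0\\
2&1&2&3&1&0\\
3&1&1&0&2&0\\
r=4&3&1&1&1&3
\end{array}
$$

and rows $5$ to $8$ state that $x_{4+j}=t_j$. The reference row is positive, so the problem is bounded and $(J1)$ and $(J2)$ hold. The starting solution is not optimal, since $t=(0,0,0,1)$ is feasible and gives $x_0=2$.

For $l\ge0$ define

$$
\begin{aligned}
Z_{2l}&=(-1,\ 2l,\ 2,\ 1,\ 1,\ 2l-1,\ -l,\ -l,\ 0)^T,\\
Z_{2l+1}&=(-1,\ 2l+1,\ 1,\ 2,\ 1,\ 2l,\ -l,\ -l-1,\ 0)^T.
\end{aligned}
$$

The difference $Z_{h+2}-Z_h$ does not depend on $h$. At each step, take as source whichever of rows 2 and 3 has the entry $2$ in the pivot column. We claim that after $h\ge1$ pivots, $A_0$ and $A_4$ are unchanged and the other three columns are, in some order,

$$Z_h,\qquad -Z_{h-1},\qquad Z_{h+1}-Z_h.\tag{7}$$

Initially the pivot column is $A_1=Z_0$, and row 2 is the only eligible source. The pivot produces $-Z_0$, $A_2-A_1=Z_2-Z_1$ and $A_3=Z_1$, as claimed.

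Given (7), only $Z_h$ and $A_4$ have positive entries in row $r$, and $Z_h$ is chosen because $-1<-2/3$. In the source row the columns (7) have entries $2,-1,-1$, while $A_0$ and $A_4$ have $1$ and $0$. The pivot therefore leaves $A_0$ and $A_4$ alone and turns (7) into

$$-Z_h,\qquad Z_h-Z_{h-1}=Z_{h+2}-Z_{h+1},\qquad Z_{h+1}.$$

This proves the claim. The run never reaches dual feasibility, and (4) never holds, since $-w_0a_{r0}=3$. At every step $a_{0s}=-1$, so the source used is not improving.

The only other eligible sources are rows 1 and 5, for $h\ge2$. In either row the columns (7) have entries $a,\,1-a,\,1$ for some $a\ge1$, and $A_4$ has $0$. A pivot on that row would have multipliers $[(1-a)/a]\ge-1$ and $[1/a]\ge0$ for the last two columns of (7), whose entries in row $r$ are $-1$ and $0$. It would thus leave $A_4$ as the only column with a positive entry in row $r$, and give $\bar a_{0\bar s}=-2$. Here $q=1$, and this trial pivot would raise $w_0$ to $-2/3$ while lowering $w_1$ from $h$ to $0$.

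No source is ever improving, so this infinite run obeys Rule 2. It is in fact the only run from this matrix permitted by the special case of Rule 2 used in the example of reference 2, which always maximizes $\bar a_{0\bar s}$.
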